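# Tight Round Bounds for Deterministic Byzantine Stable Matching with Any Constant Fraction of Honest Parties

Claude

*Autonomous unpublished manuscript*

## Abstract

In byzantine stable matching, $n$ parties on two equal sides choose partners. The honest parties' choices must be consistent and stable, although up to $t_L$ and $t_R$ parties on the two sides are byzantine. Constantinescu, Dufay, Ghinea and Wattenhofer determined when this is possible in a synchronous network. Their protocols rely on broadcast or agreement, which take linearly many rounds when $t_L$ and $t_R$ are linear in $n$.

We prove that the deterministic round complexity is $\Theta(1+\min\{t_L,t_R,\log n\})$ in each of their solvable settings where a constant fraction of the parties is guaranteed to be honest. This includes all their solvable settings without cryptography, as well as dishonest majorities with signatures. If only $h$ parties are guaranteed to be honest, the complexity is $n/h$ up to a factor $O(\log n)$. Analogous bounds hold for a half-integral version of stable roommates in fully-connected networks.

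The logarithmic lower bound comes from a generalization of the $t+1$ bound for consensus. If parties only need to agree with their neighbors in a connected graph $G$, then the deterministic round complexity under $t$ crashes, in a fully-connected network, is exactly $\min\{t+1,\operatorname{td}(G)-1\}$, where $\operatorname{td}$ is treedepth.

## 1 Introduction

A matching between two groups of agents is *stable* if no two agents would both rather be with each other than keep their assignments. Gale and Shapley [19] showed that such a matching always exists and can be computed efficiently from the preference lists.

When nobody can be trusted to collect the lists, the agents must find the matching themselves. Constantinescu, Dufay, Ghinea and Wattenhofer [12] formalized this task as *byzantine stable matching* ($\mathsf{bSM}$). They found the exact corruption thresholds for three network topologies, with and without signatures. Their protocols first make the parties agree on the lists and then run the Gale–Shapley algorithm locally.

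Agreement is expensive: a deterministic protocol needs a round for every fault it tolerates [14, 16]. It also provides more than the problem asks for, since each requirement of $\mathsf{bSM}$ involves only two honest parties. Yet one party's list can affect everybody's partner, and a byzantine party can show different lists to different parties. This leads to our question:

> *Is stable matching as slow as agreement, and if not, how many rounds does it take?*

**Our Contribution.** Let $t=\min\{t_L,t_R\}$, and let $h=\max\{1,n-t_L-t_R\}$. All our results concern deterministic synchronous protocols.

- In every setting where [12] shows $\mathsf{bSM}$ to be solvable:
  - $O(\frac nh\min\{t+1,\log n\})$ rounds suffice, with polynomial computation and communication;
  - $\Omega(\frac nh+\min\{t+1,\log n\})$ rounds are necessary.
- The complexity is therefore $\Theta(\min\{t+1,\log n\})$ whenever $h=\Omega(n)$. Without signatures, every solvable setting has $h>n/3$. With signatures, $O(\log n)$ rounds suffice even if 99% of each side is byzantine.
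- The same bounds hold for stable roommates with half-integral outputs in a fully-connected network. Here $t$ bounds the total number of corruptions, $h=n-t$, and we assume $t<n/3$ or signatures. Defining and solving a byzantine roommates problem was left open in [12].
- Agreement between neighbors of a connected graph $G$ takes exactly $\min\{t+1,\operatorname{td}(G)-1\}$ rounds under $t$ crashes in a fully-connected network. A clique gives the classical bound for consensus, and a path gives our logarithmic bound for $\mathsf{bSM}$.

Our logarithmic protocol never agrees on the lists. The parties approximately agree on a *weight* for each party and compute nearly identical fractional matchings. Each party rounds its own. The rounded matchings may conflict, but they all lie in one graph with at most one cycle per component. The parties then remove the conflicts by repeatedly splitting this graph, although they have no common view of it.

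**Related work.** The closest work is [12], whose model and solvability conditions we use. Randomization gives expected constant rounds when fewer than $n/3$ parties are byzantine in a fully-connected network, through parallel broadcast [7]. It does not give a worst-case bound. Other graph problems have been studied with byzantine parties under a promise on the input [3, 11].

Renaming is an earlier example of a task that is faster than consensus [10], and Okun [26] solved its order-preserving version through approximate agreement [13]. Fuchs, Ghinea, Parsaeian and Rybicki [18] obtain round-optimal approximate agreement on a publicly known tree. Our trees depend on the execution, and partners must be consistent exactly.

We use several known ideas. Fractional stable matchings with capacities are the stable allocations of [4]. Their description by fixed points of a nonexpansive map follows [15, 17, 28], and rounding within the support appears in [1, 25]. Our kings come from the phase-king technique [8], and our tree separators resemble the critical vertices of [21]. The passage from crashes to byzantine faults follows the approach of [6, 23], implemented with the broadcast primitive of [27] and the trust graphs and TrustCast argument of [30]. The lower bounds adapt the chain arguments of [2, 22] and the line argument of [20].

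## 2 Preliminaries

There is a set $\mathcal P$ of $n=2k\ge4$ parties with known, ordered identifiers. Logarithms are in base two.

**Network and faults.** The parties communicate in synchronous rounds over authenticated channels. Corrupted parties behave arbitrarily, and a party is *honest* if it is never corrupted. In the *authenticated* setting, the parties have a public key infrastructure and unforgeable signatures, idealized as in [12]. In the *unauthenticated* setting they have neither. Our upper bounds allow adaptive corruptions, and our lower bounds need only static ones. Round complexity is measured in the worst case.

**The problems.** Each party $u$ holds a strictly ordered list of other parties. We write $z\succeq_u v$ if $z=v$ or $u$ lists $z$ before $v$. A pair is *acceptable* if each member lists the other. An output of $u$ assigns values $X_u(v)\in\{0,\frac12,1\}$ to the other parties. The values sum to at most $1$ and vanish outside $u$'s list. We require:

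- *(Termination)* Every honest party produces an output.
- *(Symmetry)* $X_u(v)=X_v(u)$ for honest $u,v$.
- *(Non-competition)* $\sum_{u\text{ honest}}X_u(v)\le1$ for every party $v$.
- *(Stability)* Every acceptable pair of honest parties can be named $u,v$ so that $\sum_{z\succeq_u v}X_u(z)=1$.

**Definition 1 ($\mathsf{bSM}$ [12]).** The parties form sides $L,R$ of size $k$, with at most $t_L,t_R$ byzantine members. Each list ranks the whole opposite side. A protocol achieves $\mathsf{bSM}$ if it has the four properties and all honest output values are $0$ or $1$.

Thus $X_u(v)=1$ means that $u$ chooses $v$. We set $t=\min\{t_L,t_R\}$ and $h=\max\{1,n-t_L-t_R\}$.

A roommates instance may have no stable matching, which is why we allow the value $\frac12$.

**Definition 2 (Byzantine stable roommates, $\mathsf{bSR}$).** The lists are arbitrary and at most $t<n$ parties are byzantine. A protocol achieves $\mathsf{bSR}$ if it has the four properties and every cycle of honest parties whose pairs all have value $\frac12$ is odd. Here we set $h=n-t$.

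Without faults, these outputs are Tan's stable partitions with no even cycles of half-pairs. Such a partition always exists, can be found in polynomial time, and is a stable matching whenever the instance has one [29] (see [9] for this formulation).

**Solvable settings.** In a *fully-connected* network all pairs have a channel. A *one-sided* network lacks the channels within $L$, and a *bipartite* network also lacks those within $R$. By [12], $\mathsf{bSM}$ is solvable exactly under the following conditions.

| Network | Unauthenticated | Authenticated |
|---|---|---|
| Fully-connected | $t<k/3$ | always |
| One-sided | $t<k/3$ and $t_R<k/2$ | $t_R<k$ or $t_L<k/3$ |
| Bipartite | $t<k/3$ and $t_L,t_R<k/2$ | $t_L,t_R<k$, or $t<k/3$ |

**The crash model.** We first design our protocols for crashes in a fully-connected network. An execution with $T$ rounds has sets $\mathcal P=A_0\supseteq A_1\supseteq\dots\supseteq A_T\ne\emptyset$ of *running* parties. In round $r$, each party in $A_{r-1}$ sends a message to everyone, itself included. Each $i\in A_r$ receives the messages of a set $S_i^r$ with

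$$A_r\subseteq S_i^r\subseteq A_{r-1}.\tag{1}$$

The parties in $A_T$ are *correct*, and they take the role of the honest parties. A party outside $S_i^r$ is *silent* to $i$ in round $r$. A silent party is never correct.

**Warm-up solution.** When $t$ is small, exact agreement is affordable.

**Lemma 1.** *In the crash model, $\mathsf{bSM}$ and $\mathsf{bSR}$ can be solved in $t+2$ rounds and polynomial time, given $t+1$ designated parties of which at least one is correct.*

*Proof.* Everyone sends its list and fills in missing lists by defaults. Every resulting profile contains the true lists of the correct parties. The designated parties then send their profiles in turn, and every receiver adopts the profile it gets. From the turn of a correct sender onward, all running parties hold the same profile. They solve it locally using [19] or [29]. ∎

## 3 Neighbor Agreement

We begin with a simpler problem that explains the logarithm. Let $G$ be a publicly known connected graph on the parties. In *neighbor agreement on $G$*, each party has an input bit. Each correct party outputs some party's input, and adjacent correct parties must output the same bit. The graph does not restrict communication.

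The *treedepth* of a single vertex is $1$. For a larger connected graph, $\operatorname{td}(G)=1+\min_v\operatorname{td}(G-v)$, and a disconnected graph takes the maximum over its components. A clique on $m$ vertices has treedepth $m$, and a path on $m$ vertices has treedepth $\lceil\log(m+1)\rceil$ [24].

**Theorem 1.** *In a fully-connected network with up to $t$ crashes, the deterministic round complexity of neighbor agreement on a connected graph $G$ is exactly $\min\{t+1,\operatorname{td}(G)-1\}$.*

We state the lower bound in a form that also applies to matching. It allows any input and output sets, and different messages to different receivers.

**Lemma 2.** *Let $G$ be a connected graph on some of the parties, and consider a deterministic protocol with $T\le\operatorname{td}(G)-2$ rounds. Suppose that adjacent correct parties output equal values, for all inputs and in all executions with at most $T$ crashes. Then their common value in crash-free executions does not depend on the inputs.*

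*Proof.* A *configuration* lists the parties' states after some round, with "crashed" counted as a state. Take a configuration $\sigma$ with at most $T$ crashes and a connected subgraph $K$ of $G$ with no crashed vertex. Let $\operatorname{val}(\sigma,K)$ be the common output of $K$ if no further crash occurs. We prove the following by downward induction on $r$.

> Let $\sigma,\sigma'$ be reachable configurations after round $r$ that differ only in the state of a party $q$. Let $X$ be the set of parties crashed in either, and assume $|X|\le r$. If $K\subseteq G-X$ is connected and $\operatorname{td}(K)\ge T-r+2$, then $\operatorname{val}(\sigma,K)=\operatorname{val}(\sigma',K)$.

For $r=T$, the graph $K$ has a vertex other than $q$. This vertex has the same output in both configurations.

For $r<T$, choose a component $K'$ of $K-q$ with $\operatorname{td}(K')\ge\operatorname{td}(K)-1$. Let $\tau$ be the configuration after round $r+1$ in which $q$ is crashed, none of its messages of that round arrived, and nobody else newly crashed. Both $\sigma$ and $\sigma'$ lead to this same $\tau$. It therefore suffices to show $\operatorname{val}(\sigma,K)=\operatorname{val}(\tau,K')$.

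If $q$ is crashed in $\sigma$, then $\tau$ is the successor of $\sigma$ without new crashes, and we are done. Otherwise, start from that successor, where $K'$ has value $\operatorname{val}(\sigma,K)$. First let $q$ crash after delivering all its messages of round $r+1$. Then withdraw those messages one at a time, ending at $\tau$. Each step changes at most one party's state, and only parties in $X\cup\{q\}$ are crashed. By induction, each step preserves the value of $K'$.

Finally, take $r=0$ and $K=G$, and change the inputs one at a time. ∎

*Proof of Theorem 1.* The all-zero and all-one inputs give different outputs. Lemma 2 thus rules out $T\le\min\{t,\operatorname{td}(G)-2\}$.

If $t+1\le\operatorname{td}(G)-1$, use $t+1$ successive senders as in Lemma 1. Otherwise, choose a vertex $v$ with $\operatorname{td}(G-v)=\operatorname{td}(G)-1$. It sends its bit to all of $G$, and the receivers adopt it. Recurse in parallel on the components of $G-v$, stopping at single vertices. This takes $\operatorname{td}(G)-1$ rounds. Two adjacent correct parties stay in one component until one of them is its sender. All running parties of that component then hold the same bit, and they keep it. ∎

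## 4 Round Complexity with Crashes

The protocol of Theorem 1 needs a public graph of small treedepth. Stable matching provides no such graph. It also requires us to settle competition for parties that have crashed. This section overcomes both obstacles.

**Theorem 2.** *In the crash model with up to $n-1$ crashes, $\mathsf{bSM}$ and $\mathsf{bSR}$ can be solved deterministically in $O(\log n)$ rounds and polynomial time.*

For the analysis, we fix a correct *reference party* and mark its variables with a star. Set $\varepsilon=1/(384n^6)$. To *average* a vector, the parties run $\lceil\log n\rceil+\lceil\log(1/\varepsilon)\rceil$ rounds in which each sends its vector and replaces it by the mean of those received. The next lemma is proved in Appendix A.1.

**Lemma 3.** *After averaging vectors with entries in $[0,1]$, the running parties hold convex combinations of the initial vectors. Any two of these differ by at most $\varepsilon$ in each entry.*

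### 4.1 Finding a Common Sparse Graph

For a nonnegative vector $x$ on unordered pairs, the *load* of $v$ is $x(v)=\sum_zx(vz)$. The vector is a *fractional matching* if all loads are at most $1$.

We treat a party's weight as its capacity. The next lemma gives an almost stable fractional matching that changes little when the weights change little. Its proof is in Appendix A.1.

**Lemma 4.** *Given lists and rational weights $w\in[0,1]^{\mathcal P}$, one can compute in polynomial time a fractional matching $x_w$, supported on acceptable pairs, with the following properties.*

1. *It does not depend on the lists of parties of weight $0$.*
2. *For fixed lists, $\|x_w-x_{w'}\|_1\le96n^3\|w-w'\|_1$.*
3. *Every acceptable pair has a member $u$, called its guard, such that $x_w(u)\ge w_u-\frac1{8n}$, and $x_w(uz)=0$ for every $z$ that $u$ ranks below the other member.*

**Stage 1** *(code for party $i$).*

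1. Send your list. Set $w^i_v=1$ if $v$'s list arrives, and $w^i_v=0$ otherwise.
2. Average $w^i$, attaching all known lists to every message.
3. Compute $x_{w^i}$. Obtain $\tilde x$ by setting all entries that are at most $\eta=1/(4n^2)$ to zero.
4. Let $Q_i=\{v:\tilde x(v)\ge1-\frac3{8n}\}$. In the polytope of fractional matchings within the support of $\tilde x$, choose a vertex $M_i$ that maximizes the total load on $Q_i$.

Party $i$ knows the list of every party to which it gives positive weight, so line 3 is well defined. Correct parties have weight $1$ in every view.

Write $x^*=x_{w^*}$. Let $\Gamma$ be its support graph, and let $Q$ be the set of correct parties $v$ with $x^*(v)\ge1-\frac1{8n}$. We call a fractional matching *admissible* if:

- it is supported on $\Gamma$ and has load $1$ at every party in $Q$;
- its values lie in $\{0,\frac12,1\}$, and $\frac12$ occurs only on odd cycles of $\Gamma$.

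**Lemma 5.** *Every component of $\Gamma$ has at most one cycle. After Stage 1, every running party holds an admissible $M_i$.*

*Proof.* Each edge of $\Gamma$ is its guard's least preferred edge in $\Gamma$. Distinct edges therefore have distinct guards, so no component has more edges than vertices.

Lemmas 3 and 4 give $\|x_{w^i}-x^*\|_1\le96n^4\varepsilon=\eta$. Hence $\tilde x$ is supported on $\Gamma$. Every $v\in Q$ has $\tilde x(v)\ge1-\frac1{8n}-n\eta=1-\frac3{8n}$, so $Q\subseteq Q_i$.

Every vertex of a fractional matching polytope has values in $\{0,\frac12,1\}$, and its edges of value $\frac12$ form disjoint odd cycles [5]. The optimum in line 4 is thus a multiple of $\frac12$. Since $\tilde x$ is feasible, the optimum is at least $|Q_i|-\frac38$. It therefore equals $|Q_i|$. ∎

### 4.2 Removing Conflicts

From now on, every message includes the sender's current $M_i$. Let $m_r$ be the entrywise maximum of the vectors held by $A_r$ after round $r$. Every update will replace an entry by zero or by the same entry of a vector just received. Hence $m_r$ never increases.

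Given a vector $m$, a party $v$ is *contested* if $m(v)>1$. The *conflict graph* $H(m)$ is the subgraph of the support of $m$ induced by the contested parties. The graph $H(m_r)$ only shrinks, and our goal is to make it empty.

**Operations.** Each of the following takes one round. The last two use the most recent Look and run in parallel on different components.

- **Look.** Party $i$ keeps $M_i$. It computes the entrywise maximum $m^i$ of the vectors received and sets $H^i=H(m^i)$. If this is round $r$, then (1) gives
$$m_r\le m^i\le m_{r-1}.\tag{2}$$
- **Adopt$(K,v)$**, for a component $K$ of $H^i$ and $v\in K$. If $v$'s message arrives, copy $M_v$ on all pairs that meet $K$.
- **Release$(K,v)$**, for a tree component $K$ of $H^i$ and $v\in K$. Do nothing unless $v$ is silent. Otherwise, form a *block* for each edge $vz$ in the support of $m^i$. The block contains $vz$. If $z\in K$, it also contains all support edges that meet the component of $z$ in $K-v$. On this block, copy a received vector whose value on $vz$ is smallest.

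Since $K$ is a tree, the blocks partition the support edges that meet $K$. No support edge meets two components of $H^i$, so parallel operations do not interfere.

**Lemma 6.** *Adopt and Release preserve admissibility.*

*Proof.* Copying preserves the conditions on the support and the values, so we only check loads. By (2), all vectors received after the Look are at most $m^i$.

Suppose $u$ is not in $H^i$. Its new load is at most $m^i(u)\le1$. If $u\in Q$, every received vector has load $1$ at $u$. Each of them then equals $m^i$ on all pairs at $u$, and so does the new vector.

Suppose $u$ is in $H^i$ and is not a silent party being released. All its pairs then take their values from a single admissible vector.

Finally, a silent party being released is not in $Q$. Its load does not increase, because $i$ receives its own vector. ∎

**Breaking the cycles.** Two adjacent parties are enough to break a cycle.

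**Stage 2** *(code for party $i$).* Perform a Look. For each component $K$ of $H^i$ with a cycle, let $pq$, with $p<q$, be the lexicographically first edge of that cycle. In the next three rounds:

1. Perform Adopt$(K,p)$.
2. Perform Adopt$(K,q)$.
3. If $p$ and $q$ are both silent, set $M_i(pq)=0$.

**Lemma 7.** *Stage 2 preserves admissibility, and afterwards the conflict graph is a forest.*

*Proof.* Line 3 only lowers loads of parties outside $Q$, so admissibility follows from Lemma 6.

Let the Look be round $r$, and let $C$ be a cycle of $H(m_r)$. By (2) and Lemma 5, every running party sees $C$ as the only cycle of its component. All therefore choose the same $p,q$.

If $p\in A_{r+1}$, everyone copies the same vector at $p$, so $p$ becomes uncontested. The same holds for $q$ if $q\in A_{r+2}$. Otherwise, both are silent to everyone in round $r+3$, and $pq$ leaves the support. In each case $C$ disappears. ∎

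**Choosing kings.** We now want to split every tree at a central vertex. The parties cannot agree on which vertex this is, so we let each party *nominate* its own set of vertices. A *phase* consists of three rounds:

1. Perform a Look, and send your nominees with it. In each component $K$ of $H^i$ that contains a vertex nominated in a received message, choose the smallest such vertex as the *king* $v_K$.
2. Perform Adopt$(K,v_K)$ for each such $K$.
3. Perform Release$(K,v_K)$ for each such $K$.

With the nominations fixed, let $Z_r$ be the set of vertices of $H(m_r)$ nominated by some party in $A_r$. This set only shrinks.

**Lemma 8.** *Suppose a phase starts in round $r$ and $H(m_{r-1})$ is a forest. Every component of this forest that meets $Z_{r-1}$ contains a vertex of $Z_{r-1}\setminus Z_{r+2}$.*

*Proof.* Let $v$ be the smallest vertex of $Z_{r-1}$ in such a component $K_0$. If $v\notin Z_r$, we are done. Otherwise, every $i\in A_r$ sees that $v$ is contested and nominated. By (2), the component of $v$ in $H^i$ lies within $K_0$, and all nominees that $i$ sees there belong to $Z_{r-1}$. Hence every running party chooses $v$ as a king.

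If $v\in A_{r+1}$, everyone adopts its vector at $v$, and $v$ becomes uncontested. Otherwise, $v$ is silent to everyone in round $r+2$. Everyone receives the reference party's vector in that round. After Release, every party's values at $v$ are bounded by that one vector, so again $v$ is uncontested. ∎

Thus $c$ phases suffice if each component contains at most $c$ nominees in total. We achieve $c=2$ at every scale with a single further averaging.

**Stage 3** *(code for party $i$).*

1. Perform a Look, and extend the forest $H^i$ to a spanning tree on $\mathcal P$.
2. For each ordered pair $(z,v)$ adjacent in this tree, let $a^i(z,v)$ be the fraction of all $n$ vertices that lie on $z$'s side of the edge. For other pairs, set $a^i(z,v)=0$.
3. Average $a^i$.
4. For $\ell=1,\dots,\Lambda$, where $\Lambda=\lceil\log n\rceil+1$, run two phases with your nominees of level $\ell$.
5. Output $X_i(v)=M_i(iv)$ for all $v$.

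For $0\le\ell\le\Lambda$, define
$$\lambda_\ell=(\Lambda+1-\ell)\varepsilon,\qquad f_\ell(y)=\max\{0,\lfloor2^\ell(y-\lambda_\ell)\rfloor\}.$$
Party $i$ *nominates $v$ at level $\ell$* if
$$\sum_z f_\ell(a^i(z,v))\le2^\ell-2.$$
At level $1$, this says that no branch at $v$ holds noticeably more than half of the tree. The decreasing shifts $\lambda_\ell$ absorb the differences between the parties' vectors. Note that $0<\lambda_\ell<1/(8n^2)$ and $2n\le2^\Lambda<4n$.

Let $F$ be the conflict graph just after line 1. By (2), every party's spanning tree contains $F$. The following identities therefore hold after line 2, and averaging preserves them because they are linear:

$$\sum_z a^i(z,v)=1-\tfrac1n\ \text{ for all }v,\qquad a^i(u,v)+a^i(v,u)=1\ \text{ for }uv\in F.\tag{3}$$

Nobody is nominated at level $0$. By (3) and $2^\Lambda\ge2n$, every party nominates everybody at level $\Lambda$.

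**Lemma 9.** *Let $K$ be a subtree of $F$ in which the reference party nominates no vertex at level $\ell<\Lambda$. Then all running parties together nominate at most two vertices of $K$ at level $\ell+1$.*

*Proof.* Write $a=a^*$, $\lambda=\lambda_\ell$ and $N=2^{\ell+1}$. Call an ordered pair $(z,v)$ *outer* if $v\in K$ and $zv$ is not an edge of $K$.

For an edge $uv$ of $K$, both $a(u,v)$ and $a(v,u)$ are at least $1/n>\lambda$, by (3). They sum to $1$, so their $f_\ell$-values sum to at most $2^\ell-1$. On the other hand, each $v\in K$ has $\sum_zf_\ell(a(z,v))\ge2^\ell-1$. Since $K$ has one more vertex than edges,

$$\sum_{(z,v)\text{ outer}}f_\ell(a(z,v))\ge2^\ell-1.\tag{4}$$

Define
$$g(z,v)=\max\{0,\lfloor N(a(z,v)-\lambda)\rfloor\},\qquad d(v)=N-1-\sum_zg(z,v).$$
Lemma 3 and $\lambda=\lambda_{\ell+1}+\varepsilon$ give, for every running party $i$,
$$2f_\ell(a(z,v))\le g(z,v)\le f_{\ell+1}(a^i(z,v)).$$
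So the values of $g$ on outer pairs sum to at least $N-2$, by (4). Also, every nominee $v$ of level $\ell+1$ has $d(v)\ge1$.

Consider an edge $uv$ of $K$. The positive numbers $N(a(u,v)-\lambda)$ and $N(a(v,u)-\lambda)$ sum to $N-2N\lambda\in(N-1,N)$. Hence $g(u,v)+g(v,u)$ is $N-1$ or $N-2$. Call the edge *short* in the second case, and let $s$ be the number of short edges. Summing over $K$ gives

$$\sum_{v\in K}d(v)\le|K|(N-1)-\big[(|K|-1)(N-1)-s\big]-(N-2)=s+1.\tag{5}$$

On a short edge, the fractional parts of the two numbers sum to $2-2N\lambda$. Each thus exceeds $1-2N\lambda$, which gives $Na(u,v)>g(u,v)+1-N\lambda$. If $v$ lies on $s_v$ short edges, then (3) yields
$$\sum_zg(z,v)+s_v\le N-\frac Nn+s_vN\lambda<N.$$
The left side is an integer, so $d(v)\ge s_v\ge0$. Hence $\sum_{v\in K}d(v)\ge2s$. With (5), we obtain $s\le1$ and $\sum_{v\in K}d(v)\le2$. At most two vertices of $K$ can therefore have $d(v)\ge1$. ∎

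**Putting it all together.**

*Proof of Theorem 2.* Run the three stages in order. They use two averagings and $6\Lambda+6$ other rounds, which is $O(\log n)$ in total. Each averaging round multiplies a common denominator by at most $n!$, so all numbers have polynomial length. By Lemmas 5–7, the vectors $M_i$ are always admissible.

We claim that after level $\ell$, none of the reference party's nominees of that level is contested. This is vacuous for $\ell=0$. If it holds for $\ell$, then Lemma 9 applies to every component of the current conflict graph. Each component thus contains at most two nominees of level $\ell+1$. By Lemma 8, two phases make $Z_r$ empty, which proves the claim for $\ell+1$.

After level $\Lambda$, nobody is contested. The final maximum $m$ is therefore a fractional matching. Every correct party's vector is at most $m$, which gives non-competition.

Now take an acceptable pair of correct parties $u,v$, with guard $u$ for $x^*$. Since $w^*_u=1$, we have $u\in Q$. Every correct party's vector has load $1$ at $u$, and so equals $m$ on the pairs at $u$. This gives symmetry, as pairs that are not acceptable have value $0$. All neighbors $z$ of $u$ in $\Gamma$ satisfy $z\succeq_uv$, which gives stability.

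Finally, the value $\frac12$ occurs only on odd cycles of $\Gamma$, and the cycles of $\Gamma$ are disjoint. This proves the cycle condition of $\mathsf{bSR}$. For $\mathsf{bSM}$, the graph $\Gamma$ is bipartite, so all outputs are integral. ∎

## 5 Round Complexity in Byzantine Settings

We can now state our main results.

**Theorem 3.** *Consider any solvable setting from Section 2, with $t=\min\{t_L,t_R\}$ and $h=\max\{1,n-t_L-t_R\}$. There is a deterministic $\mathsf{bSM}$ protocol with polynomial computation and communication that takes*
$$O\!\left(\frac nh\min\{t+1,\log n\}\right)$$
*rounds. Every deterministic $\mathsf{bSM}$ protocol takes at least*
$$\max\left\{\min\{t+1,\lceil\log(n-1)\rceil-1\},\ \frac{n-2}{2h+1}\right\}$$
*rounds. In particular, the round complexity is $\Theta(\min\{t+1,\log n\})$ if $h=\Omega(n)$.*

**Theorem 4.** *The bounds of Theorem 3 also hold for $\mathsf{bSR}$ with up to $t$ corruptions and $h=n-t$, in a fully-connected network that is authenticated or has $t<n/3$.*

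### 5.1 Upper Bounds

The next lemma makes byzantine parties behave like parties that choose an input and may then crash. It is proved in Appendix A.2.

**Lemma 10.** *Consider a fully-connected network with at least $h$ honest parties. Assume either signatures, or a known committee of which less than a third is byzantine. Any deterministic $T$-round crash-model protocol can be simulated in $O((T+1)n/h)$ rounds, with polynomial overhead. The honest parties obtain their outputs from a single crash execution in which they are all correct and have their true inputs.*

Missing channels can usually be replaced by relaying. By [12, Lemmas 6 and 8], two parties on one side can emulate a channel, at two rounds per message, if fewer than $k/2$ parties on the other side are byzantine. With signatures, fewer than $k$ suffices. This leaves one case, which we prove in Appendix A.3.

**Lemma 11.** *In an authenticated bipartite network with $t_L<k/3$ and $t_R=k$, there is a deterministic polynomial-time $\mathsf{bSM}$ protocol with $O(\min\{t_L+1,\log n\})$ rounds.*

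### 5.2 Lower Bounds

We may assume a fully-connected authenticated network, since this only helps the protocol. The arguments apply to both problems.

Name the parties $v_1,\dots,v_n$, alternating between the sides in the case of $\mathsf{bSM}$. Let the list of $v_j$ begin with $v_{j-1},v_{j+1}$, with indices modulo $n$. Instance $I_1$ swaps these two entries for $v_1$ only, and instance $I_2$ swaps them for $v_2$ only. Write $y_j=X_{v_j}(v_{j-1})$.

In $I_1$, parties $v_1$ and $v_2$ rank each other first. In $I_2$, parties $v_2$ and $v_3$ do. Therefore, if $v_1,v_2,v_3$ are honest,

$$y_3=0\text{ in }I_1,\qquad y_3=1\text{ in }I_2.\tag{6}$$

Now let $3\le j<n$, and suppose $v_j$ and $v_{j+1}$ are honest. Symmetry gives $X_{v_j}(v_{j+1})=y_{j+1}$, so $y_j+y_{j+1}\le1$. Stability gives $y_{j+1}=1$ or $y_j+y_{j+1}=1$. Whatever the lists of $v_1$ and $v_2$ are, it follows that

$$y_j+y_{j+1}=1.\tag{7}$$

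**Lemma 12.** *Every deterministic protocol for $\mathsf{bSM}$ or $\mathsf{bSR}$ takes at least $\min\{t+1,\lceil\log(n-1)\rceil-1\}$ rounds, even if corrupted parties only crash.*

*Proof.* Suppose a protocol takes fewer rounds, say $T$. Then $T\le t$, so any $T$ crashes are within its corruption bounds. Fix the lists of $v_3,\dots,v_n$ as above. Assign $v_j$ the value $y_j$ for odd $j$ and $1-y_j$ for even $j$.

By (7), adjacent correct parties on the path $v_3,\dots,v_n$ have equal values. This path has treedepth $\lceil\log(n-1)\rceil\ge T+2$. By Lemma 2, the crash-free value is the same in $I_1$ and $I_2$, contradicting (6). ∎

**Lemma 13.** *Every deterministic protocol for $\mathsf{bSM}$ or $\mathsf{bSR}$ takes at least $(n-2)/(2h+1)$ rounds.*

*Proof.* If $2h+2>n$, the bound is below $1$ and follows from Lemma 12. Otherwise, run the protocol on $I_1$ and on $I_2$, discarding all messages between $v_i$ and $v_j$ whenever $|i-j|>2h+1$.

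Take any $2h+2$ consecutive parties in $v_1,\dots,v_n$. Each run is a legal execution in which exactly these parties are honest. Indeed, every discarded message has a byzantine endpoint that can withhold or ignore it. The corruption bounds hold because more than $h$ parties are honest, and in $\mathsf{bSM}$ this is so on each side.

Hence (6) and all equations (7) hold in the two runs, so $y_n$ differs between them. Initially only $v_1$ and $v_2$ have different states. After $T$ rounds, only parties $v_j$ with $j\le2+T(2h+1)$ can have different states. Thus $n\le2+T(2h+1)$. ∎

**Putting it all together.**

*Proof of Theorems 3 and 4.* Lemmas 12 and 13 give the lower bounds.

For the upper bounds, we first choose a crash protocol. If $t<\log n$, then $t+1\le k$ and we use Lemma 1. For $\mathsf{bSM}$, we take its designated parties from the side with the smaller threshold, so that one is honest. For $\mathsf{bSR}$, any $t+1$ parties will do. If $t\ge\log n$, we use Theorem 2. In both cases the protocol takes $O(\min\{t+1,\log n\})$ rounds.

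In a fully-connected network, apply Lemma 10. Without signatures, the committee is a side with threshold below $k/3$, or all of $\mathcal P$ for $\mathsf{bSR}$. The required properties hold for the correct parties of the simulated execution, and hence for the honest parties among them.

Relaying reduces the other solvable settings to this case, at twice the number of rounds. The only exception is the authenticated case where one threshold is $k$ and the other is below $k/3$. Lemma 11 covers it, after exchanging the sides if necessary. ∎

## 6 Conclusion

We determined the deterministic round complexity of byzantine stable matching, up to a constant factor, in all solvable settings of [12] with a constant fraction of honest parties. In these settings, when both thresholds are linear in $n$, stable matching is exponentially faster than agreement on the preference lists.

For $h=o(n)$, our bounds leave a gap of up to a factor $O(\log n)$. We do not know whether $O(n/h+\log n)$ rounds are achievable. Our communication is polynomial, but we have not optimized it. It would also be interesting to learn which markets with richer preferences, such as general substitutable choice functions, can still be cleared in logarithmically many rounds.

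## A Appendix

### A.1 Crash Model: Missing Proofs

*Proof of Lemma 3.* Means are convex combinations. By (1), every mean computed in round $r$ gives weight at least $1/|A_{r-1}|$ to each party in $A_r$. The range of each entry is therefore multiplied by at most $1-|A_r|/|A_{r-1}|$. The number of running parties can drop by more than half in at most $\log n$ rounds. Every other round at least halves the range. ∎

*Proof of Lemma 4.* We use a damped form of proposals and rejections. Let $\rho$ have an entry $\rho_{uv}\in[0,2]$ for each ordered pair, representing the amount of $v$ that $u$ rejects. Party $u$ receives the offer $b_{uv}=2-\rho_{vu}$ from $v$. It accepts offers in order of preference until its capacity $w_u$ is used:
$$c_{uv}=\min\Big\{b_{uv},\ \max\Big\{0,\ w_u-\sum_{z\succ_uv}b_{uz}\Big\}\Big\}$$
for listed $v$, and $c_{uv}=0$ otherwise. The new rejections are $\Phi_w(\rho)_{uv}=b_{uv}-c_{uv}\in[0,2]$.

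Each rejection by $u$ is nondecreasing in every offer to $u$ and nonincreasing in $w_u$. These rejections sum to
$$\sum_{v\text{ unlisted}}b_{uv}+\max\Big\{0,\sum_{v\text{ listed}}b_{uv}-w_u\Big\}.$$
So changing one offer or one weight moves all affected rejections in the same direction, and moves their sum by at most the size of the change. Changing one entry at a time gives

$$\|\Phi_w(\rho)-\Phi_{w'}(\rho')\|_1\le\|\rho-\rho'\|_1+\|w-w'\|_1.\tag{8}$$

Set $\delta=1/(32n^3)$. Starting from $\rho=0$, apply $\rho\leftarrow(1-\delta)\Phi_w(\rho)$ exactly $\delta^{-2}$ times. Compute $c$ from the final $\rho$, and define
$$x_w(uv)=\min\{c_{uv},c_{vu}\}.$$
This takes polynomial time in exact rational arithmetic. The result is supported on acceptable pairs, and $x_w(u)\le w_u\le1$. A party of weight $0$ accepts nothing whatever its list is, which proves property 1.

By (8) and induction, the iterates for $w$ and $w'$ stay within distance $\|w-w'\|_1/\delta$. Since $c=b-\Phi_w(\rho)$,
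$$\|x_w-x_{w'}\|_1\le\|c-c'\|_1\le2\|\rho-\rho'\|_1+\|w-w'\|_1\le\frac3\delta\|w-w'\|_1.$$
This is property 2.

For property 3, let $e=\Phi_w(\rho)-\rho$ at the final iterate. The iteration contracts distances by a factor $1-\delta$, and its first step has length at most $2n^2$. One more step would thus have length at most $2n^2(1-\delta)^{\delta^{-2}}\le2n^2\delta$. Removing the damping adds at most $2n^2\delta$. Hence $\|e\|_1\le4n^2\delta=\frac1{8n}$.

We have $c_{uv}=2-\rho_{uv}-\rho_{vu}-e_{uv}$, so $|c_{uv}-c_{vu}|\le|e_{uv}|+|e_{vu}|$. Summing over $v$ gives

$$x_w(u)\ge\sum_vc_{uv}-\frac1{8n}.\tag{9}$$

Take an acceptable pair $uv$. If $\Phi_w(\rho)_{uv}=\Phi_w(\rho)_{vu}=0$, then $\rho_{vu}\le\frac1{8n}$ and $c_{uv}=2-\rho_{vu}>1$, which is impossible. So one member, say $u$, rejects a positive amount of the other. Then $u$ uses its whole capacity on parties $z\succeq_uv$ and accepts nothing from worse parties. By (9), $u$ is a guard. ∎

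### A.2 Simulating Crashes

We prove Lemma 10. Since the crash protocol is deterministic, the parties only need to publish their inputs and the sets $S_i^r$.

**Posting statements.** Time is divided into *steps*. Parties post statements from a fixed set of polynomial size. Let $B_i(\tau)$ be the growing set of statements, with their authors, that $i$ has accepted by the end of step $\tau$. For honest $i,i'$ we need three properties:

- A statement posted by an honest party in step $\tau$ belongs to $B_i(\tau)$.
- A statement is attributed to an honest party only if that party posted it.
- $B_i(\tau)\subseteq B_{i'}(\tau+1)$.

With signatures, a step is one round. Authors sign their statements and send them to all, and every newly accepted statement is forwarded to all in the next round.

Without signatures, we use the echo technique of [27], with two rounds per step. Let the committee have more than $3f$ members, at most $f$ of them byzantine. An author sends its statement to the committee in the first round of a step. A member echoes it to all parties in the round after receiving it from the author, or after collecting $f+1$ members' echoes. A party accepts upon $2f+1$ members' echoes.

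All honest members echo an honest author's statement in the second round. The first honest echo of any statement is caused by its author. Finally, if an honest party accepts, then $f+1$ honest members have echoed to everyone, so all honest members echo by the next round. This proves the three properties.

**Reports and trust graphs.** A party's *report $0$* is its input. For $r\ge1$, its *report $r$* is a subset of $\mathcal P$. Reports are encoded with fixed length and posted as statements of the form (report number, position, bit). A party *holds* a report when it has accepted all its bits. An author *equivocates* if both bits are accepted for one position. The only other statements are *accusations* of other parties.

Following [30], party $i$ derives a *trust graph* $G_i(\tau)$ from $B_i(\tau)$:

1. Start from the complete graph on $\mathcal P$ and delete all equivocators.
2. Delete every edge with one endpoint that has accused the other.
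3. Repeatedly delete vertices of degree less than $h-1$.
4. Keep the component of $i$, and call its vertex set $V_i(\tau)$.

As long as no honest party has accused an honest party, the honest parties form a clique in all these graphs. The deletion rules are monotone, so for honest $i,i'$ we then have

$$G_{i'}(\tau+1)\subseteq G_i(\tau).\tag{10}$$

All distances in a trust graph are less than $D=\lceil3n/h\rceil$. Indeed, taking every third vertex of a shortest path gives disjoint closed neighborhoods, each of size at least $h$.

**The simulation.** Let $\theta_r=r(2D+2)$. For $r=0,\dots,T$, party $i$ does the following.

1. In step $\theta_r+1$, post report $r$. For $r\ge1$, this is the set $V_i(\theta_r)$.
2. For $j=1,\dots,D$, at the end of step $\theta_r+j$, consider each $q\in V_i(\theta_r+j)$ from which you hold no *$j$-valid* report $r$. In the next step, accuse all parties at distance less than $j$ from $q$ in $G_i(\theta_r+j)$.
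3. At the end of step $\theta_r+D+1$, record each party's report $r$ if you hold exactly one.

A report $0$ is $j$-valid if it encodes a legal input. For $r\ge1$, a report $S$ is $j$-valid for $i$ if
$$V_i(\theta_r+j)\subseteq S\subseteq V_i(\theta_r-j).$$

**Claim.** *If an honest $i$ considers $q$ in line 2, then every honest party is at distance at least $j$ from $q$ in $G_i(\theta_r+j)$.*

*Proof.* We use induction on time. The claim at earlier steps excludes accusations between honest parties, so (10) is available up to the current step.

By (10), an honest party's report is $j$-valid for every $j\ge1$. It is also held from step $\theta_r+1$ on. So $q$ is byzantine, which settles $j=1$.

Let $j>1$, and let $i'$ be honest. Suppose $i'$ held a $(j-1)$-valid report from $q$ one step earlier. Then $i$ would hold it now, and it would be $j$-valid for $i$ by (10). So $i'$ held no such report. Since $q$ was in its trust graph, $i'$ accused all parties at distance less than $j-1$ from $q$ in that graph.

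These accusations belong to $B_i(\theta_r+j)$, and distances have not decreased in passing to $G_i(\theta_r+j)$. In this graph, $i'$ therefore has no neighbor at distance less than $j-1$ from $q$. As $i'\ne q$, its distance from $q$ is at least $j$. ∎

*Proof of Lemma 10.* By the claim, honest parties never accuse honest parties. Since all distances are less than $D$, the claim also shows that at step $\theta_r+D$, an honest party holds a $D$-valid report from everyone in its trust graph.

Fix an honest party, write $V(\tau)$ for its vertex sets, and define
$$C_r=V(\theta_r+D+2)=V(\theta_{r+1}-D).$$
These sets are nested and contain all honest parties.

Let $q\in C_r$. The fixed party holds a $D$-valid report $r$ from $q$ at step $\theta_r+D$. All honest parties hold that report one step later. None of them holds a second one then, since otherwise $q$ would be excluded from $C_r$ for equivocating. So all honest parties record the same report from $q$. For $r\ge1$, it is a set $S_q^r$ with
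$$C_r\subseteq V(\theta_r+D)\subseteq S_q^r\subseteq V(\theta_r-D)=C_{r-1}.$$

Set $A_0=\mathcal P$ and $A_r=C_r$ for $r\ge1$. Give the parties in $C_0$ their recorded inputs. Give the others arbitrary inputs, as nobody hears them. By (1), this defines a crash execution in which the honest parties are correct and have their true inputs.

For $q\in C_r$, the state after round $r$ is determined by $S_q^r$ and the previous states of its members. These members lie in $C_{r-1}$ and include $q$. Starting from its own last report, each honest party can thus compute its final state using only reports that all honest parties recorded. This involves at most $n(T+1)$ states. The simulation takes $O((T+1)D)$ rounds. ∎

### A.3 One Fully Byzantine Side

*Proof of Lemma 11.* Choose the crash protocol of Lemma 1 or Theorem 2, as in the proof of Theorem 3. Append a round in which each party in $L$ announces its partner. Let $Y_i$ be the set of pairs that party $i$ hears in this round. All senders were correct in the execution before the added round. By non-competition, $Y_i$ is a matching. It contains the pair of every matched honest party in $L$.

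Simulate this protocol using Lemma 10, with signed relays in place of the missing channels. Here $h=k-t_L>n/3$, so the overhead in rounds is constant. The relays may fail if all of $R$ is byzantine. Every party therefore stops at the scheduled round and within the polynomial time bound. If it has no legal result, or if $Y_i$ is not a matching, it takes no partner and sets $Y_i=\emptyset$.

Finally, each $i\in L$ signs $Y_i$ and sends it to all of $L$ through $R$. A party $u\in L$ keeps its partner $v$ only if it receives signed sets containing $uv$ from $k-t_L$ distinct members of $L$. Otherwise it outputs nobody. Parties in $R$ keep their simulated outputs.

If $R$ has an honest party, all relays work and the simulation is correct. Every matched honest party in $L$ is then confirmed by all honest parties in $L$, so no output changes.

If $R$ has no honest party, symmetry and stability are vacuous. Any two sets of $k-t_L$ signers share at least $k-2t_L>t_L$ members, and hence an honest one. This member signed only one set, and that set is a matching. So no two honest parties keep the same partner. ∎
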